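# The Information Lost to Label Noise in Realizable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap between the information that $n$ clean samples and $n$ samples with randomly flipped labels carry about a realizable model. This gap has been asserted to vanish for VC classes. We show that it never tends to zero when the mutual information dimension $d_I$ is positive, and we determine how large it can be. Averaged over sample sizes on a logarithmic scale, it lies asymptotically between $d_I\log(1/C)$ and $d_I\log\log n$, where $C$ is the capacity of the noise channel. Both bounds are attained. The upper bound is attained by a single model of VC dimension $d_I$ at every noise level, and in this model noise also changes the order of the Bayes risk. The gap is bounded for every prior and input distribution exactly when the class has finite star number. For thresholds, we compute it exactly at every sample size.

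## 1. Introduction

A basic problem in learning theory is to account for the cost of unreliable labels. In a Bayesian setting, a natural measure of this cost is the drop in the mutual information between the training set and the model parameters. For realizable models, Nokleby and Beirami (2021) identify this *information gap* with the entropy of the label errors given the noisy training set. They then argue that the gap tends to zero for any VC class, because the parameters are eventually learned, and they ask for its rate of decay.

This paper draws on two lines of work. The first describes learning curves through mutual information. Haussler et al. (1994) bound the information in clean samples by roughly $d_{\mathrm{vc}}\log n$, and Haussler and Opper (1997) relate its growth in stochastic models to metric entropy. Xu and Raginsky (2020) and Hafez-Kolahi et al. (2021) use such estimates to study the minimum excess risk. Leading-order estimates are too coarse to detect the gap. The finer expansion of Clarke and Barron (1990) requires a smooth likelihood, which realizable models lack even after their labels are flipped.

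The second is minimax theory under bounded noise. Massart and Nédélec (2006) show that noise can cost a logarithmic factor in risk. Zhivotovskiy and Hanneke (2018) describe this factor through local entropy and the star number of Hanneke and Yang (2015). Their lower bounds choose a new distribution for each sample size, so they do not describe a fixed model as $n$ grows.

Here we ask how fast the information gap of a fixed model can *grow*. The argument that it vanishes overlooks a difficulty. Learning the parameters eventually corrects any given label, but a larger sample also contains points closer to the decision boundary, so it need not correct all $n$ labels at once. We find that, for every noise level,
$$\max_{\text{models of VC dimension } d}\ \liminf_{n\to\infty}\ \frac{\text{information gap at } n}{\log\log n}=d .$$

### 1.1 Summary of Contributions

Section 2 defines the gap. In Section 3 we bound its logarithmic average from both sides for every realizable model, and we show that noise preserves the mutual information dimension. In Section 4 we construct models that attain each bound, including its constant. In Section 5 we characterize the classes whose gap is always bounded. We also compute the gap exactly for thresholds and estimate it for half-spaces. In Section 6 we show that noise in the training labels can raise the Bayes risk of a fixed VC model by a factor of order $\log n/\log\log n$ at every large $n$. Longer proofs are in Appendix A.

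## 2. Problem Formulation

**Notation.** Logarithms are natural unless marked otherwise. We write $h$ for binary entropy and $d_H$ for Hamming distance. The flip probability $p\in(0,1/2)$ is fixed, and
$$q=1-p,\quad t=1-2p,\quad \lambda=\log\frac qp,\quad K=t\lambda,\quad B=2\sqrt{pq},\quad C=1-\frac{h(p)}{\log 2}.$$
Thus $K$ is the KL divergence between the noisy versions of the two labels, $B$ is their Bhattacharyya coefficient, and $C$ is the channel capacity in bits. We use the standard bounds $C\le t^2$ and $\log(1/B)\ge 1-B\ge t^2/2$. Asymptotic notation may depend on $p$ and on the model.

### 2.1 Realizable Models with Noisy Labels

A *realizable model* consists of a prior $P_W$, an input distribution $P_X$, and jointly measurable classifiers $f_w(x)\in\{0,1\}$. The inputs $X_i$ are i.i.d. and independent of $W$. The clean labels are $Y_i=f_W(X_i)$. The noisy labels are $\widetilde Y_i=Y_i\oplus U_i$, where the $U_i$ are i.i.d. Bernoulli$(p)$ and independent of $W$ and the inputs. Put $Z^n=(X^n,Y^n)$, $\widetilde Z^n=(X^n,\widetilde Y^n)$, and
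$$I_n:=I(Z^n;W)=H(Y^n|X^n),\qquad \widetilde I_n:=I(\widetilde Z^n;W)=I(Y^n;\widetilde Y^n|X^n).$$
Both sequences have increments in $[0,\log2]$. The increments are nonincreasing because conditioning reduces entropy. Hence the linear interpolations $I(u)$ and $\widetilde I(u)$, for $u\ge0$, are concave and nondecreasing.

The *mutual information dimension* is $d_I=\lim I_n/\log n$, when the limit exists. We write $\underline d_I$ and $\overline d_I$ for the lower and upper limits. Sauer's lemma gives $\overline d_I\le d_{\mathrm{vc}}$.

### 2.2 The Information Gap

**Definition (Information gap).** The information gap and its logarithmic average are
$$\Delta_n:=I_n-\widetilde I_n=H(Y^n|\widetilde Z^n)=H(U^n|\widetilde Z^n),\qquad \overline\Delta_N:=\frac1{\log N}\sum_{n=1}^N\frac{\Delta_n}{n}.$$

The gap enters risk bounds directly. The rate-distortion lower bound of Nokleby and Beirami for $d_w$ parameters is proportional to $e^{-I_n/d_w}$, so noisy training labels multiply it by $e^{\Delta_n/d_w}$.

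## 3. Bounding the Gap on Average

We begin by comparing clean and noisy training sets of different sizes. Discarding samples at random is an erasure channel, so tools for comparing channels apply. The telescoping step below is the one behind the "more capable" order of Körner and Marton (1977) and its quantitative version due to Kougang-Yombi and Hązła (2024).

**Lemma 1.** *For every realizable model:*

*(a) $\widetilde I(u)\le I(Cu)$ for all $u\ge0$.*

*(b) $I_n\le\widetilde I_m+3$ for all integers $n\ge1$ and $m\ge 2t^{-2}n\log(3n)$.*

*Proof.* Let $g(v)=h(p+tv)-h(p)$, the information that a noisy label carries about a Bernoulli$(v)$ label. Independently for each $i\le m$, let $O_i$ equal $Y_i$ with probability $\alpha$ and be erased otherwise. Put $F_i=\mathbb P[Y_i=1|X^m,O_{<i},\widetilde Y_{>i}]$. The chain rule gives
$$I(Y^m;O_{\le i},\widetilde Y_{>i}|X^m)-I(Y^m;O_{<i},\widetilde Y_{\ge i}|X^m)=\mathbb E[\alpha h(F_i)-g(F_i)].$$
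Summing over $i$, with $T\sim\mathrm{Bin}(m,\alpha)$,
$$\mathbb E I_T-\widetilde I_m=\sum_{i=1}^m\mathbb E[\alpha h(F_i)-g(F_i)].\tag{1}$$

For (a), Mrs. Gerber's lemma (Wyner and Ziv, 1973) states that $g(v)$ is a convex function of $h(v)$. It therefore lies below its chord, which means $g\le Ch$. Taking $\alpha=C$ in (1) gives $\widetilde I_m\le\mathbb EI_T\le I(Cm)$. Concavity of $I$ extends this to real arguments.

For (b), take $\alpha=2n/m\le1$. Both $h$ and $g$ are symmetric about $1/2$. On $[0,1/2]$, concavity and Pinsker's inequality give $g(v)\ge2g(1/2)v\ge t^2v$. Hence
$$\alpha h(v)-g(v)\le\alpha v\log(e/v)-t^2v\le\alpha e^{-t^2/\alpha},$$
and the right side of (1) is at most $2ne^{-t^2/\alpha}\le1$. Chebyshev's inequality gives $\mathbb P[T<n]\le2/n$. Since $I_n\le n\log 2$, we have $\mathbb EI_T\ge I_n-2\log2$, and (b) follows. ∎

On a logarithmic axis, the noisy information curve thus lags the clean one by at least $\log(1/C)$ and at most about $\log\log n$. The area between the curves is controlled by this lag times their height.

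**Theorem 2.** *Let $a_N=2\lceil2t^{-2}\log(3N)\rceil$. For every realizable model and every integer $N\ge1$,*
$$I(CN)\log\frac1C-1\ \le\ \sum_{n=1}^N\frac{\Delta_n}n\ \le\ I(a_NN)\log a_N+3\log N+2 .$$

*Proof.* The functions $I(u)/u$ and $\widetilde I(u)/u$ are nonincreasing and at most $\log2$. So the sum differs by at most $\log 2$ from $\int_0^N(I(u)-\widetilde I(u))\,du/u$. By Lemma 1(a), this integral is at least
$$\int_{CN}^NI(u)\frac{du}u\ge I(CN)\log\frac1C.$$
For the upper bound, Lemma 1(b) with $n=\lceil u\rceil$ gives
$$I(u)\le\widetilde I(a_Nu)+3\qquad(1\le u\le N).\tag{2}$$
The integral is therefore at most $\log2+3\log N+\int_N^{a_NN}\widetilde I(u)\,du/u$. The last term is at most $I(a_NN)\log a_N$. ∎

**Corollary 3.** *Suppose $\overline d_I<\infty$. Then $\widetilde I_n/\log n$ has lower limit $\underline d_I$ and upper limit $\overline d_I$, and*
$$\underline d_I\log\frac1C-o(1)\ \le\ \overline\Delta_N\ \le\ (\overline d_I+o(1))\log\log N .$$
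*In particular, $\Delta_n\not\to0$ if $\underline d_I>0$, and $\liminf\Delta_n/\log\log n\le\overline d_I\le d_{\mathrm{vc}}$.*

*Proof.* The first claim follows from (2), $\widetilde I\le I$, and $\log a_N=o(\log N)$. The display follows from Theorem 2, since $\log a_N\sim\log\log N$. The last claim uses $\sum_{3\le n\le N}n^{-1}\log\log n\sim\log N\log\log N$. ∎

## 4. Tightness of the Bounds

### 4.1 A Model with Gap $d\log\log n$

The upper bound of Corollary 3 is attained, and the gap can be that large at all large sample sizes.

**Theorem 4.** *For every integer $d\ge1$ there is a realizable model with $d_{\mathrm{vc}}=d_I=d$ such that, for every $p\in(0,1/2)$,*
$$\liminf_{n\to\infty}\frac{\Delta_n}{\log\log n}=\lim_{N\to\infty}\frac{\overline\Delta_N}{\log\log N}=d .$$

We describe the model for $d=1$. Let $W=(\theta,\xi)$, where $\theta$ is uniform on $[0,1)$ and $\xi$ is an independent sequence of fair bits. Call a level $j\ge2$ *marked* if
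$$\lfloor\log^2j+\theta\rfloor>\lfloor\log^2(j-1)+\theta\rfloor,$$
and let $M_j$ be the set of marked levels up to $j$. Each floor has at most one jump as $\theta$ varies, and the floor at level $1$ has none. So $M_j$ takes at most $j$ values.

The inputs at level $j$ are the triples $(j,M,\sigma)$, where $M$ is a possible value of $M_j$ containing $j$ and $\sigma\in\{0,1\}^j$. Each has mass $\mu_j=2^{-j}j^{-3}$ and label
$$f_W(j,M,\sigma)=\mathbb I[M_j=M,\ \xi^j=\sigma].$$
These masses sum to at most $\sum_{j\ge2}j^{-2}<1$. The remaining mass goes to one input that is always labeled $0$. Thus $f_W$ has exactly one positive input at each marked level and none elsewhere. The sets $\{w:f_w(x)=1\}$ are pairwise nested or disjoint, so $d_{\mathrm{vc}}=1$.

The proof is in the appendix. The idea is that one clean positive label reveals all $\ell\asymp\log n/\log\log n$ bits of $\xi$ between two consecutive marks, whereas a noisy learner needs about $\ell/K$ visits to the same input. These bits therefore arrive late by about $\log\ell\sim\log\log n$ on the logarithmic axis. The random phase $\theta$ spreads the delays evenly over sample sizes.

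This model can be realized by half-spaces. The partitions induced by $(M_j,\xi^j)$ are finite and nested. Arithmetic coding therefore maps $W$ to a uniform point of $[0,1)$ and, up to null sets, turns each set $\{w:f_w(x)=1\}$ into an interval. Wrap $[0,1)$ around a small circle on the unit sphere of $\mathbb R^3$. Every arc is then cut out by a half-space through the origin. Alon et al. (2016) prove the corresponding embedding result for finite classes of VC dimension one.

### 4.2 A Model with Gap $d\log(1/C)$

At the other extreme, the labels form a sequence of capacity-achieving random codes.

**Theorem 5.** *For every real $d>0$ there is a realizable model with $d_I=d$ such that $\overline\Delta_N\to d\log(1/C)$ for every $p\in(0,1/2)$.*

The construction, given in the appendix, has infinite VC dimension. We do not determine the smallest gap when $d_I$ and $d_{\mathrm{vc}}$ are both prescribed.

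## 5. Bounding the Gap at Every Sample Size

For bounds at a fixed $n$, we use a Bhattacharyya bound that holds for every prior.

**Lemma 6.** *If a random vector $Y^n$ takes values in $\mathcal S\subset\{0,1\}^n$, then*
$$H(Y^n|\widetilde Y^n)\le\mathbb E\log\sum_{y\in\mathcal S}B^{d_H(Y^n,y)}.$$

*Proof.* Bound the conditional entropy by the cross-entropy of the distribution on $\mathcal S$ proportional to $\sqrt{\mathbb P(\widetilde Y^n|y)}$. This gives $\mathbb E\log\sum_{y\in\mathcal S}\sqrt{\mathbb P(\widetilde Y^n|y)/\mathbb P(\widetilde Y^n|Y^n)}$. Now apply Jensen's inequality to the noise, conditionally on $Y^n$. ∎

**Definition (Star number; Hanneke and Yang, 2015).** A *star* of size $s$ in a class $\mathcal F$ consists of points $x_1,\dots,x_s$ and classifiers $f_0,\dots,f_s\in\mathcal F$ with $f_i(x_j)\ne f_0(x_j)$ if and only if $i=j$. The star number $\mathfrak s\ge d_{\mathrm{vc}}$ is the supremum of the sizes of stars.

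**Theorem 7.** *Let $\mathcal F$ be a class with star number $\mathfrak s$.*

*(a) If $\mathfrak s<\infty$, every model with classifiers in $\mathcal F$ satisfies $\Delta_n\le d_{\mathrm{vc}}\log(1+2\mathfrak s/t^2)$ for all $n$.*

*(b) If $\mathfrak s=\infty$, then for every sequence $\rho_n=o(\log n)$, some model with classifiers in $\mathcal F$ has $\Delta_n\ge\rho_n$ for infinitely many $n$.*

Part (b) applies to the indicators of subsets of $\mathbb N$ with at most one element, which have VC dimension one. The averaging in the upper bound of Corollary 3 therefore cannot be removed.

### 5.1 Example: Intervals on $[0,1]$

Let $W$ and $X$ be uniform on $[0,1]$, with $f_w(x)=\mathbb I[x\ge w]$. For clean labels, $I_n=\sum_{j=2}^{n+1}1/j$ (Nokleby et al., 2016). The noisy problem also has an exact solution.

**Theorem 8.** *Let $S_j$ be a random walk from $0$ whose steps equal $-\lambda$ with probability $q$ and $\lambda$ with probability $p$. Let $\phi(s)=s/(1-e^{-s})$, with $\phi(0)=1$. Then*
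$$\Delta_n=\sum_{j=1}^n\Big(\frac1j-\frac1{n+1}\Big)\mathbb E\phi(S_j).$$
*The gap is strictly increasing in $n$, with limit*
$$\Delta_\infty=\log\frac1q+2\log\frac qp\,\sum_{k=1}^\infty\frac{p^k}{q^k-p^k},$$
*and $\Delta_\infty-\Delta_n=\Theta(1/n)$.*

The proof expresses the posterior through an exponential functional of the walk. It then averages over cyclic shifts, as in the classical proofs of the identities of Kac (1954) and Spitzer (1956) for the maximum of a walk.

For $p=0.1$ the limit is about $0.716$ nats. Asymptotically, ten percent noise therefore raises the rate-distortion lower bound by a factor of about $2.05$.

### 5.2 Example: Half-spaces

Let $f_w(x)=\mathbb I[w^Tx\ge0]$, with $W$ and $X$ uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. The star number is infinite for $d\ge3$, but isotropy keeps the gap bounded.

**Lemma 9.** *For this model, $\Delta_n\le(d-1)\log(8\pi/t^2)$ for all $n\ge2(d-1)$, and $\liminf\overline\Delta_N\ge(d-1)\log(1/t^2)$.*

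Each free parameter thus loses $\log(1/t^2)$ nats on average, up to an absolute additive constant.

## 6. Clean vs. Noisy Bayes Risk

Let $\mathrm{MER}_n$ and $\widetilde{\mathrm{MER}}_n$ be the smallest probabilities of misclassifying a clean test label, given $Z^n$ and $\widetilde Z^n$ respectively. Sampling $\widehat W$ from the posterior at most doubles either risk, so the rates below also hold for the best plug-in rules.

With noise, the mutual information dimension of the *clean* problem determines the cumulative risk up to constants.

**Corollary 10.** *If $d_I$ exists and is finite, then*
$$\frac{d_I}K-o(1)\le\frac1{\log N}\sum_{n<N}\widetilde{\mathrm{MER}}_n\le\frac{d_I}{2C\log2}+o(1).$$

*Proof.* Let $F=\mathbb P[Y_{n+1}=1|X_{n+1},\widetilde Z^n]$. Then $\widetilde I_{n+1}-\widetilde I_n=\mathbb Eg(F)$ and $\widetilde{\mathrm{MER}}_n=\mathbb E\min(F,1-F)$. Concavity gives $(2C\log2)v\le g(v)\le Kv$ on $[0,1/2]$. Sum over $n$ and apply Corollary 3. ∎

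Without noise, no such lower bound holds.

**Theorem 11.** *For the model of Theorem 4 and every $p\in(0,1/2)$,*
$$\mathrm{MER}_n=O\Big(\frac{\log\log n}{n\log n}\Big),\qquad\widetilde{\mathrm{MER}}_n=\Omega\Big(\frac1n\Big).$$

Arbitrarily little training noise can therefore change the order of a learning curve, even when the VC class, prior and input distribution are fixed.

## 7. Conclusion

Label noise preserves the mutual information dimension, but it leaves a persistent information gap whenever that dimension is positive. The logarithmic average of the gap ranges from $d_I\log(1/C)$ to $d_I\log\log n$, and the star number decides whether a class admits an unbounded gap. It remains open to characterize the classes that admit growth of order $\log\log n$ at all large sample sizes.

## Appendix A. Proofs of the Remaining Results

We use two facts repeatedly. First, conditioning reduces entropy, so for any function $G$ of $W$,
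$$\Delta_n\ge H(Y^n|\widetilde Z^n,G)=I(Z^n;W|G)-I(\widetilde Z^n;W|G).\tag{3}$$
Second, for any prior and any fixed classifier $f$,
$$I(\widetilde Z^n;W)\le nK\,\mathbb P[f_W(X)\ne f(X)].\tag{4}$$
Indeed, mutual information is at most the average KL divergence to any fixed output distribution. Taking the distribution of a noisy sample labeled by $f$ gives (4).

### A.1 Proofs for Section 4

**Proof of Theorem 4.** First let $d=1$. Level $j$ is marked with probability
$$r_j=\log^2j-\log^2(j-1)<1,\qquad r_j\sim\frac{2\log j}j.$$
The marks are the integers $\lceil\exp\sqrt{k-\theta}\,\rceil$ for $k\ge1$. If $j$ is marked, its distance $\ell$ from the previous mark therefore satisfies $\ell\sim1/r_j$ as $j\to\infty$, uniformly in $\theta$.

Suppose a large level $j$ is marked. Let $G_j$ consist of $\theta$ and all bits of $\xi$ except $\zeta=(\xi_{j-\ell+1},\dots,\xi_j)$. For each value of $G_j$, we claim that the conditional model satisfies
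$$I(Z^n;\zeta)\ge(1-e^{-n\mu_j})\,\ell\log2,\qquad I(\widetilde Z^n;\zeta)\le2Kn\mu_j.\tag{5}$$
For the first bound, the clean sample contains a positive input of level $j$ with probability at least $1-e^{-n\mu_j}$, and that input reveals $\zeta$. For the second, $G_j$ determines $f_W$ below level $j$. Apply (4) to the classifier that equals $f_W$ below level $j$ and $0$ elsewhere. It differs from $f_W$ on mass at most $\sum_{i\ge j}\mu_i\le2\mu_j$.

Now put $L=\log n$ and
$$\mathcal J=\{j:\ \log L\le n\mu_j\le L/\log^2L\}.$$
Since $\mu_j/\mu_{j+1}\to2$, this is an interval of $(1+o(1))\log_2L$ levels, all satisfying $j\sim L/\log2$. Marks near these levels are $\Theta(L/\log L)$ apart, so for large $n$ at most one level of $\mathcal J$ is marked. For that level, $n\mu_j\to\infty$ and $n\mu_j=o(\ell)$.

Let $G=G_j$ if some $j\in\mathcal J$ is marked, and $G=W$ otherwise. Then (3) and (5) give
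$$\Delta_n\ge\sum_{j\in\mathcal J}r_j\cdot(1-o(1))\frac{\log2}{r_j}=(1-o(1))\log\log n .$$

To find $d_I$, consider the last mark not exceeding $\max\mathcal J$. It is at level $(1-o(1))\log_2n$, uniformly in $\theta$. Its positive input is sampled with probability at least $1-1/L$ and reveals all bits of $\xi$ up to that level. Hence $I_n\ge(1-o(1))\log n$. With Sauer's lemma, this gives $d_I=1$.

For general $d$, take $d$ independent copies on disjoint input spaces, each with mass $1/d$. The VC dimension is $d$. Given $X^n$ the copies are independent, so
$$I_n=d\,\mathbb EI^{(1)}_T,\qquad\Delta_n=d\,\mathbb E\Delta^{(1)}_T,\qquad T\sim\mathrm{Bin}(n,1/d),$$
where the superscript denotes one copy. Thus $d_I=d$ and $\Delta_n\ge(d-o(1))\log\log n$. Corollary 3 supplies the matching upper bounds. ∎

**Proof of Theorem 5.** In *block* $b\ge1$, the parameter $W$ is uniform on $\{1,\dots,2^b\}$, the input is uniform on $\{0,1\}^{2^b}$, and the label is its $W$th coordinate. The $2^b$ label vectors $y_v$ of $X^n$ are independent and uniform. Let $\Lambda_v=2^n\mathbb P(\widetilde Y^n|y_v)$. Given $W$, $y_W$ and $\widetilde Y^n$, each $\Lambda_v$ with $v\neq W$ has mean one. By Jensen's inequality,
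$$\widetilde I^{(b)}_n=\mathbb E\log\frac{\Lambda_W}{2^{-b}\sum_v\Lambda_v}\ge\mathbb E\log\frac{\Lambda_W}{2^{-b}\Lambda_W+1}\ge\mathbb E\min(\log\Lambda_W,\,b\log2)-\log2.$$
The same argument without noise gives $I^{(b)}_n\ge(b-1)\log2$ for $n\ge b$.

The variable $\log\Lambda_W$ has mean $Cn\log2$ and standard deviation at most $\lambda\sqrt n$. Since $I_n^{(b)}\le\min(n,b)\log2$,
$$\Delta^{(b)}_n\le[\min(n,b)-\min(Cn,b)]\log2+\lambda\sqrt n+1.$$
Lemma 6 also gives $\Delta^{(b)}_n\le2^b((1+B)/2)^n$. Use the first bound for $n\le cb$ and the second for $n>cb$, with $c=c(p)$ large. Comparing the main sum with an integral yields
$$\sum_{n\ge1}\frac{\Delta_n^{(b)}}n\le b\log2\,\log\frac1C+O(\sqrt b).\tag{6}$$

Now combine independent blocks on disjoint input spaces, giving block $b$ mass $\nu_b\propto2^{-b^2/(2d)}$. Both $I_n$ and $\Delta_n$ are sums over blocks, with block $b$ receiving $\mathrm{Bin}(n,\nu_b)$ samples. Put $b_N=\sqrt{2d\log_2N}$, so that $\sum_{b\le b_N}b\log2\sim d\log N$.

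Blocks with $b>b_N$ have total mass $O(1/N)$. They contribute $O(n/N)$ to $I_n$, and hence $O(1)$ to both $I_N$ and $\sum_{n\le N}\Delta_n/n$. For $b\le b_N-1$, the mean $N\nu_b$ is at least exponential in $b_N$. Each such block therefore receives at least $b$ of the $N$ samples with probability $1-o(1)$, uniformly in $b$. It follows that $I_N\sim d\log N$.

Finally, the negative binomial series gives $\sum_{n\ge1}n^{-1}\mathbb P[\mathrm{Bin}(n,\nu)=j]=1/j$ for $j\ge1$. So the contribution of block $b$ to $\sum_{n\le N}\Delta_n/n$ is at most the left side of (6). Summing over $b\le b_N$ gives $\overline\Delta_N\le d\log(1/C)+o(1)$. Corollary 3 gives the reverse inequality. ∎

### A.2 Proofs for Section 5

**Proof of Theorem 7.** (a) Fix $x^n$, let $\mathcal S$ be its set of labelings by $\mathcal F$, and fix $y\in\mathcal S$. For $r\ge0$, consider the sets $\{i:y'_i\ne y_i\}$ with $y'\in\mathcal S$ and $d_H(y,y')\le r$. In a minimal subfamily with the same union, each set has an index belonging to no other. These indices form a star, so the union has at most $\mathfrak sr$ elements. (This is the disagreement bound of Hanneke and Yang.)

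By Sauer's lemma, there are at most $\sum_{j\le d_{\mathrm{vc}}}(\mathfrak sr)^j/j!$ such labelings $y'$. With $\beta=\log(1/B)$,
$$\sum_{y'\in\mathcal S}B^{d_H(y,y')}=\int_0^\infty\beta e^{-\beta r}\,\big|\{y'\in\mathcal S:d_H(y,y')\le r\}\big|\,dr\le\sum_{j=0}^{d_{\mathrm{vc}}}\Big(\frac{\mathfrak s}\beta\Big)^j\le\Big(1+\frac{2\mathfrak s}{t^2}\Big)^{d_{\mathrm{vc}}}.$$
Apply Lemma 6 conditionally on $X^n$.

(b) Choose stars of sizes $s_1,s_2,\ldots\ge2$, with points $x_{k,i}$ and classifiers $f_{k,i}$. Put $\nu_1=1/2$ and $\nu_{k+1}=\nu_k/s_k$. Let $P_X$ spread mass $\nu_k$ uniformly over the $k$th star, adding masses where stars overlap, and place any remaining mass on $x_{1,1}$. Let $W=(k,i)$ with probability $2^{-k}/s_k$ for $1\le i\le s_k$.

Fix $k\ge2$, take $n=n_k:=1/\nu_{k+1}$, and condition on the first coordinate of $W$ being $k$. With probability at least $1-1/e$, the clean sample contains $x_{k,i}$, whose label identifies $i$. The clean information is therefore at least $(1-1/e)\log s_k$.

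The labels of $f_W$ on the earlier stars have entropy at most $\sum_{j<k}s_j\log2$. Given these labels, use in (4) the classifier that agrees with them and equals $f_{k,0}$ elsewhere. It differs from $f_W$ on mass at most $\nu_k/s_k+\sum_{j>k}\nu_j\le3\nu_{k+1}$. By the chain rule and (3),
$$\Delta_{n_k}\ge2^{-k}\Big[(1-1/e)\log s_k-\sum_{j<k}s_j\log2-3K\Big].$$
This bound does not depend on the later stars. With the earlier sizes fixed, $\log n_k\sim\log s_k$ as $s_k\to\infty$. We can therefore choose the sizes recursively so that the right side exceeds $\rho_{n_k}$. ∎

**Proof of Theorem 8.** The number $J$ of inputs below $W$ is uniform on $\{0,\dots,n\}$. The points $W,X_1,\dots,X_n$ cut $[0,1]$ into $n+2$ spacings, distributed as normalized i.i.d. standard exponentials independent of $J$. Number these exponentials outward from $W$, as $V_0,\dots,V_J$ on the left and $V'_0,\dots,V'_{n-J}$ on the right.

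Moving a candidate threshold outward across an input multiplies its likelihood by $p/q$ if that label is intact and by $q/p$ if it is flipped. On the $k$th spacing to the left, the likelihood relative to $W$ is therefore $e^{S_k}$, with the walk independent of $J$ and the spacings. Put $A_j=\sum_{k=0}^jV_ke^{S_k}$, and define $A'_j$ likewise on the right.

The posterior probability of the true label vector is $(V_0+V_0')/(A_J+A'_{n-J})$. The posterior distribution function evaluated at $W$ is $A_J/(A_J+A'_{n-J})$. The latter is uniform on $[0,1]$, so its logarithm has mean $-1$. The same holds for $V_0/(V_0+V_0')$. All these logarithms are integrable, since $|S_k|\le n\lambda$. Hence
$$\Delta_n=\mathbb E\log\frac{A_J+A'_{n-J}}{V_0+V_0'}=\mathbb E\log\frac{A_J}{A_0}.\tag{7}$$

We claim that for $j\ge1$,
$$\mathbb E\log\frac{A_j}{A_{j-1}}=\frac1j\,\mathbb E\phi(S_j).\tag{8}$$
Fix $j$ arbitrary real steps and extend them periodically. Put $a_k=e^{S_k}$ and $c=a_j$, so that $a_{k+j}=ca_k$. Let $D_i$ be the expectation of $\log(A_j/A_{j-1})$ over the exponentials when the steps are cyclically shifted by $i$. The identity $\log(y/x)=\int_0^\infty(e^{-ux}-e^{-uy})\,du/u$ and scale invariance give
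$$D_i=\int_0^\infty\frac{ua_{i+j}}{\prod_{k=i}^{i+j}(1+ua_k)}\,\frac{du}u.$$
Let $\Pi_i(u)=\prod_{k=i}^{i+j-1}(1+ua_k)^{-1}$. Then
$$\Pi_i(u)-\Pi_{i+1}(u)=\frac{(1-1/c)\,ua_{i+j}}{\prod_{k=i}^{i+j}(1+ua_k)},\qquad\Pi_j(u)=\Pi_0(cu).$$
Summing over $i$ and applying Frullani's integral,
$$(1-1/c)\sum_{i=0}^{j-1}D_i=\int_0^\infty\big(\Pi_0(u)-\Pi_0(cu)\big)\frac{du}u=\log c.$$
Thus $\sum_iD_i=\phi(S_j)$ when $c\ne1$, and by continuity in the steps also when $c=1$. Cyclic shifts preserve the law of i.i.d. steps, which proves (8).

Since $\mathbb P[J\ge j]=1-j/(n+1)$, equations (7) and (8) give the formula for $\Delta_n$. It is strictly increasing because $\phi>0$. Also $\phi(s)\le e^{s/2}$, so $\mathbb E\phi(S_j)\le B^j$. Hence $\Delta_n$ converges at rate $\Theta(1/n)$ to $\sum_jj^{-1}\mathbb E\phi(S_j)$.

To evaluate this sum, let $R_j=-S_j/\lambda$, a simple random walk that steps up with probability $q$. For $k\ne0$, the hitting time theorem states that $(|k|/j)\mathbb P[R_j=k]$ is the probability of first reaching $k$ at time $j$. For $k\ge1$, the walk reaches $k$ with probability one and $-k$ with probability $e^{-\lambda k}$. Therefore
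$$\sum_{j\ge1}\frac{\mathbb P[R_j=k]}j=\frac1k,\qquad\sum_{j\ge1}\frac{\mathbb P[R_j=-k]}j=\frac{e^{-\lambda k}}k .$$
After multiplication by $\phi(\mp\lambda k)$, each of these contributes $\lambda/(e^{\lambda k}-1)=\lambda p^k/(q^k-p^k)$. The value $0$ contributes
$$\sum_{i\ge1}\frac1{2i}\binom{2i}i(pq)^i=\log\frac2{1+\sqrt{1-4pq}}=\log\frac1q.$$
Adding the contributions gives $\Delta_\infty$. ∎

**Proof of Lemma 9.** Put $k=d-1$. The angle $\vartheta$ between $W$ and an independent uniform unit vector has density proportional to $\sin^{k-1}\vartheta$. Since $\int_0^\pi\sin^{k-1}\vartheta\,d\vartheta\ge2/k$, this density is at most $k\vartheta^{k-1}/2$. Hence
$$\mathbb Ee^{-u\vartheta}\le\frac{k!}{2u^k}\qquad(u>0).\tag{9}$$

Almost surely, the inputs are in general position and $W$ lies in an open cell of their hyperplane arrangement. Let $\mathcal S$ consist of the labelings of the open cells. The arrangement has $2\binom nk$ vertices on the sphere. Every cell has a vertex, and each vertex belongs to $2^k$ cells, which agree with it on the $n-k$ inputs not defining it.

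A vertex defined by a fixed $k$-set of inputs, taken with a random sign, is uniform and independent of $W$ and the other inputs. It disagrees with $W$ on each other input with probability $\vartheta/\pi$. By (9), for $n\ge2k$,
$$\mathbb E\sum_{y\in\mathcal S}B^{d_H(Y^n,y)}\le2^{k+1}\binom nk\,\mathbb E\Big(1-\frac{(1-B)\vartheta}\pi\Big)^{n-k}\le\Big(\frac{4\pi n}{t^2(n-k)}\Big)^k\le\Big(\frac{8\pi}{t^2}\Big)^k.$$
Lemma 6 and Jensen's inequality give the upper bound.

For the lower bound, $I_n$ is the expected negative logarithm of the prior mass of the parameters consistent with $Z^n$. Jensen's inequality and (9) give
$$I_n\ge-\log\mathbb E(1-\vartheta/\pi)^n\ge k\log n-O(1).$$
Apply Corollary 3 and $C\le t^2$. ∎

### A.3 Proofs for Section 6

**Proof of Theorem 11.** The risk for $d$ copies is the expected risk of one copy at a $\mathrm{Bin}(n,1/d)$ sample size, so it suffices to treat $d=1$. We keep the notation from the proof of Theorem 4.

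With clean labels, predict $1$ only at inputs already observed with label $1$. This gives
$$\mathrm{MER}_n\le\sum_jr_j\mu_je^{-n\mu_j}.$$
For $j\le L$ we have $n\mu_j\ge n^{1-\log2}/L^3$, so these terms decay faster than any power of $n$. For $j>L$ we have $r_j=O(\log L/L)$. Moreover, $\sum_j\mu_je^{-n\mu_j}=O(1/n)$ because $\mu_{j+1}\le\mu_j/2$. This proves the first bound.

With noisy labels, let $j$ be the first level with $r_j\mu_j\le1/(16Kn)$. As $n\to\infty$, we have $j\to\infty$ and $r_j\mu_j=\Theta(1/n)$. Suppose $j$ is marked, and reveal $G_j$ to the learner. By (5), the sample carries at most $1/(8r_j)$ nats about $\zeta$, which consists of $\ell\sim1/r_j$ fair bits.

A classifier that is correct on all inputs of level $j$ determines $\zeta$. For large $n$, Fano's inequality bounds the probability of producing such a classifier by $1/2$. Every other classifier errs on mass at least $\mu_j$. Since $j$ is marked with probability $r_j$,
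$$\widetilde{\mathrm{MER}}_n\ge r_j\mu_j/2=\Omega(1/n).\qquad∎$$
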